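# Between NTK and NNGP: Unbounded Overshoot in the Learning Dynamics of Infinitely Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avidan, Li and Sompolinsky derived mean-field equations in which Langevin training carries an infinitely wide network from the Neural Tangent Kernel (NTK) predictor to the Neural Network Gaussian Process (NNGP) predictor. For ReLU networks at low noise, neither endpoint depends on the initialization scale $\sigma_0$ or the prior scale $\sigma$. We prove that the path between them admits no bound in terms of the endpoints. Consider these equations for a bias-free ReLU network with $L\ge2$ hidden layers, any pairwise nonparallel training inputs in dimension at least three, and any labels outside one hyperplane. In the low-noise limit, as $\sigma/\sigma_0\to\infty$, the mean predictor at almost every test input reaches order $(\sigma/\sigma_0)^{\alpha}$ while fitting the training set exactly. The exponent solves a determinant equation and lies in $[L-\frac12,L)$. To leading order, the predictor is then a multiple of one function that does not depend on the labels. For an affine teacher in high dimension, the accuracy can go from nearly perfect to nearly chance and back. At fixed $\sigma$ and small noise $T$, the largest squared excursion over all $\sigma_0$ has exact order $T^{-\alpha/(L+1)}$. For fixed $\sigma>\sigma_0$, low noise and a nonzero norm-weighted mean label, the excursion is exponential in depth and its duration is linear in depth. For $\sigma_0\ge\sigma$ the path is bounded uniformly in both scales.

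## I. INTRODUCTION

Infinitely wide networks have two standard descriptions. Gradient descent gives regression with the NTK [2], and Bayesian inference gives regression with the NNGP kernel [3]. Avidan, Li and Sompolinsky [1] joined them by studying gradient descent with weight decay and weak noise. Their Neural Dynamical Kernel (NDK) equations describe a fast phase that ends at the NTK predictor and a slow diffusive phase that ends at the NNGP predictor. For nonlinear networks they treated the diffusive phase numerically. With one ReLU hidden layer they found a monotonic learning curve for one choice of scales, and a nonmonotonic one when $\sigma_0$ is small and $\sigma$ is large ([1], Fig. 5).

It is natural to ask whether this picture can be strengthened to a guarantee. If both endpoints generalize well, must the network do reasonably well in between? Is a time of order $\sigma^2/T$ always enough to reach the NNGP predictor? Earlier work does not decide these questions. Bordelon and Pehlevan [4] derive two-time kernels for Langevin training. Lewkowycz and Gur-Ari [5] solve wide homogeneous networks with weight decay but without noise. Tiwary, Jhajharia and Banerjee [6] prove that wide classifiers with bounded smooth activations relax at nearly the rate of their prior, but a rate does not control the size of a transient.

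We answer both questions negatively. All our theorems concern the NDK equations of bias-free ReLU networks, with pairwise nonparallel training inputs in dimension at least three.

1. As $T\to0$, the trajectory for any $\sigma_0,\sigma$ is an explicit transform of the trajectory for $\sigma_0=\sigma$ (Theorem 1).

2. For $L\ge2$ and generic labels, this trajectory overshoots by order $(\sigma/\sigma_0)^\alpha$ as $\sigma/\sigma_0\to\infty$, with $L-\frac12\le\alpha<L$. We find the exponent, the shape and the time profile (Theorem 2).

3. During the overshoot, the limiting classifier depends on the labels only through one overall sign (Corollary 4).

4. In the same setting we find the exact order in $T$ of the worst overshoot. It shows that a general $1/T$ bound on the squared predictor has the best exponent valid at all depths (Theorem 5).

5. For fixed $\sigma>\sigma_0$, low noise and a nonzero norm-weighted mean label, reaching the NNGP predictor takes a time linear in depth (Theorem 6).

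Proofs are in the Supplemental Information (SI).

## II. MODEL

### A. Notations and Setup

The network is that of [1]. It is fully connected, with $L$ hidden ReLU layers, no biases, a scalar output, and a factor $1/\sqrt{\text{fan-in}}$ in every layer. Its parameters $\Theta$ start as independent $\mathcal N(0,\sigma_0^2)$ variables. They follow Langevin dynamics at temperature $T$ for the cost
$$\tfrac12\sum_{\mu=1}^P(f(x_\mu)-y_\mu)^2+\frac{T}{2\sigma^2}|\Theta|^2 .$$

Write $Y=(y_\mu)$ and $n=L+1$. For nonzero inputs $x,x'\in\mathbb R^{N_0}$, let $r=r(x)=|x|/\sqrt{N_0}$ and $r'=r(x')$, and let $\rho$ be the cosine of their angle. Put $r_\mu=r(x_\mu)$. **Throughout, $N_0\ge3$ and distinct training inputs have $|\rho|<1$.**

**The Dynamical Kernel:** Without data, each weight has covariance
$$m(t,t')=\sigma^2e^{-T|t-t'|/\sigma^2}+(\sigma_0^2-\sigma^2)e^{-T(t+t')/\sigma^2}.\tag{1}$$
Put $m=m(t,t)$, $m'=m(t',t')$ and $q=m(t,t')/\sqrt{mm'}$. Using the arc-cosine function of [7], define
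$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad G_0=q\rho,\qquad G_l=q\,\kappa(G_{l-1}).\tag{2}$$
The two-time kernels of [1] are
$$\mathcal K^l=rr'\big(\sqrt{mm'}/2\big)^l\kappa(G_{l-1}),\qquad \dot{\mathcal K}^l=\tfrac12\kappa'(G_{l-1}),$$
and the NDK is given by
$$\mathcal K_d^l=m(t,t')\,\dot{\mathcal K}^l\,\mathcal K_d^{l-1}+e^{-T|t-t'|/\sigma^2}\mathcal K^l,\qquad \mathcal K_d^0=e^{-T|t-t'|/\sigma^2}rr'\rho.\tag{3}$$

**The Predictor:** The generating function in Sec. III of [1] describes the Gaussian process
$$f(t,x)=\eta(t,x)+\int_0^t dt'\sum_\mu\mathcal K_d^L(t,t',x,x_\mu)\big(y_\mu-f(t',x_\mu)\big),\tag{4}$$
where $\eta$ is centered with covariance $m(t,t')\mathcal K^L$. We take Eq. (4) as the definition of the model and write $\bar f$ for its mean. The variance of $\eta(t,x)$ is $b^2r^2$, where $b^2=2^{-L}m^{n}$.

### B. The Two Endpoints

Expand in the weight correlation $q$:
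$$rr'\,G_L(q,\rho)=\sum_{k\ge1}A_k(x,x')\,q^k.\tag{5}$$
Each $A_k$ is a positive semidefinite kernel. A kernel written without arguments denotes its $P\times P$ matrix on the training inputs. Up to scalar factors, the NNGP kernel and the NTK are
$$K_{GP}=\sum_kA_k,\qquad K_{NTK}=\sum_kkA_k .$$
Both matrices are invertible. Their interpolants $f_{GP}$ and $f_{NTK}$ are the endpoints of the diffusive phase at low noise.

The first $L$ terms of Eq. (5) see only the norms of the inputs:
$$A_k=p_k\,rr'\quad(k\le L),\qquad\text{where } G(q)=\sum_kp_kq^k\text{ solves }G=q\,\kappa(G).\tag{6}$$
In particular, $p_1=1/\pi$ and $p_2=1/(2\pi)$. Up to scale, $A_1$ is the "mean kernel" that carries the drift-invariant code in [1]. These $L$ terms cause the overshoot. The facts in this subsection are proved in SI Sec. A.

## III. EXACT DEPENDENCE ON THE INITIALIZATION

Let $R=\sigma/\sigma_0$, and let $u=Tt/\sigma^2$ be the diffusive time. Define a second clock $\tau$ and a weight $w$ by
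$$e^{2\tau}=1+R^2(e^{2u}-1),\qquad w(\tau)=\big(1+(R^2-1)e^{-2\tau}\big)^{n/2}.\tag{7}$$

**Theorem 1.** *Fix $\sigma,\sigma_0>0$. As $T\to0$, $\bar f(\sigma^2u/T,x)$ converges, locally uniformly in $u>0$, to*
$$f_0(u,x)=f_{GP}(x)+\frac1{w(\tau)}\Big[w(0)S(\tau,x)+\int_0^\tau S(\tau-\tau',x)\,\dot w(\tau')\,d\tau'\Big].\tag{8}$$
*The function $S$, given by Eq. (B3), does not depend on $\sigma$ or $\sigma_0$. It vanishes on the training inputs, equals $f_{NTK}-f_{GP}$ at $\tau=0$, and tends to zero as $\tau\to\infty$.*

For $R=1$ the trajectory is $f_{GP}+S(u,\cdot)$. For $R<1$ the weights in Eq. (8) are nonnegative and sum to one, so the trajectory averages the $R=1$ trajectory and stays within its range. For $R>1$ the weights have both signs.

## IV. THE OVERSHOOT

### A. Exponent and Shape

We use the following condition.

**(D)** *Either $L\ge2$, or $L=1$ and the training inputs are linearly independent.*

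For $1<s<2$, define the indefinite kernel
$$M_s(x,x')=\sum_{k\ge1}\frac{k}{k-s}A_k(x,x').\tag{9}$$

**Theorem 2.** *Assume (D). The equation $\det M_s=0$ has exactly one root $s\in(1,2)$, and $s\le\frac32$ if $L\ge2$. The null space is spanned by one vector $\beta$. Normalize it, and define $\psi$ and $\alpha$, by*
$$\sum_k\frac{k\,\beta^\top A_k\beta}{(k-s)^2}=1,\qquad \psi(x)=\sum_\mu M_s(x,x_\mu)\beta_\mu,\qquad \alpha=L+1-s.\tag{10}$$

*(a) As $R\to\infty$ and $R^2u\to\infty$, with no other restriction on $u$,*
$$f_0(u,x)-f_{GP}(x)=-R^\alpha e^{-su}\big(1-e^{-2u}\big)^{\alpha/2}\Big[\frac{(\beta\cdot Y)\,\psi(x)}{\alpha}+o(1)\Big].\tag{11}$$

*(b) Equation (11) also holds for $\bar f(\sigma^2u/T,x)$ in the joint limit $R\to\infty$, $T/\sigma_0^{2L+2}\to0$, locally uniformly in $u>0$. In this limit $\bar f(\sigma^2u/T,x_\mu)\to y_\mu$ for every $\mu$.*

*(c) The function $\psi$ is nonzero for almost every direction of $x$. If the training inputs have a joint density, then almost surely $\beta\cdot Y\neq0$ for all $Y\in\{\pm1\}^P$ simultaneously.*

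Suppose $(\beta\cdot Y)\psi(x)\ne0$. For $\sigma_0^2\ll Tt\ll\sigma^2$, Eq. (11) grows like $(2Tt/\sigma_0^2)^{\alpha/2}$. It peaks at $t\asymp\sigma^2/T$ and returns to order one at
$$t=\frac{\sigma^2}{T}\Big(\frac\alpha s\ln\frac{\sigma}{\sigma_0}+O(1)\Big).$$
Thus the duration of the diffusive phase is also unbounded in units of $\sigma^2/T$.

**Mechanism:** On the clock $\tau$, the part of the learned function associated with $A_k$ decays at rate $k$. While the noise inflates the weights, the output scale grows at rate $L+1$. The norm-only parts in Eq. (6) therefore grow in absolute size. For $L\ge2$, the first two can cancel each other on every input, so no amount of data constrains that combination. They evolve at different rates and keep adding a multiple of $r(x)$ to the output. Training removes this addition only on the training set.

### B. Loss of the Labels

The fluctuations do not grow with the overshoot.

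**Proposition 3.** *For all $\sigma,\sigma_0,T,t$ and $x$,*
$$\operatorname{Var}f(t,x)\le(L+1)\,b^2r^2.\tag{12}$$

For $R\ge1$ we have $m\le\sigma^2$. At fixed $\sigma$, the overshoot therefore dominates individual realizations as well as the mean.

**Corollary 4.** *Assume (D) and $\beta\cdot Y\ne0$, and fix $u>0$. In either limit of Theorem 2, the sign of the mean predictor converges for almost every direction of $x$ to*
$$-\operatorname{sgn}(\beta\cdot Y)\operatorname{sgn}\psi(x).$$
*In limit (b) with $\sigma$ fixed, the sign of $f$ has the same limit in probability.*

Since $\psi$ depends only on the inputs, all such labelings produce one classifier or its negative, although the mean predictor fits each labeling.

**An Example with Two Good Endpoints:** Let $L\ge2$. Draw training and test inputs independently and uniformly from the sphere $|x|=\sqrt{N_0}$. Use the target $y(x)=x^{(1)}-c$, where $x^{(1)}$ is the first coordinate and $c\ne0$. Call a prediction correct if it has the sign of $y$. SI Sec. E proves the following.

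- As $P\to\infty$, both $f_{NTK}$ and $f_{GP}$ converge uniformly to $y$, almost surely. Both accuracies tend to one.
- For **every** $P$, the expected accuracy of the limiting classifier in Corollary 4 is at most $\frac12+\frac1{2\sqrt{N_0}}+|c|$.

## V. HOW LARGE THE OVERSHOOT CAN BE

### A. Fixed Noise Level

**Theorem 5.** *(a) For all $\sigma,\sigma_0,T,t$ and $x$,*
$$\bar f(t,x)^2\le\frac{(L+1)\,b^2r^2\,|Y|^2}{4T}.\tag{13}$$

*(b) If $\sigma_0\ge\sigma$, then $|\bar f(t,x)|$ is bounded by a constant depending only on $L$, the data and $x$.*

*(c) Assume (D) and $(\beta\cdot Y)\psi(x)\ne0$, and fix $\sigma$. There are constants $C_1,C_2>0$ such that, for all small $T$,*
$$C_1T^{-\alpha/(L+1)}\le\sup_{\sigma_0>0}\ \sup_{t\ge0}\ \bar f(t,x)^2\le C_2T^{-\alpha/(L+1)}.\tag{14}$$

For $L\ge2$ the exponent in Eq. (14) is at least $1-\frac{3}{2(L+1)}$. The lower bound is attained with $\sigma_0<\sigma$, where $b$ is bounded. Hence no smaller power of $1/T$ can replace the one in Eq. (13) at all depths, even with a constant that depends on the depth and the data.

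### B. Large Depth

In a deep network the ratio $R$ need not be large. Let $s_\infty\approx1.28$ be the unique root in $(1,2)$ of
$$\sum_k\frac{kp_k}{k-s}=0.$$
For $\varepsilon>0$, define the settling time $u_\varepsilon$ as the supremum of those $u$ with $|f_0(u,x)-f_{GP}(x)|>\varepsilon$, or zero if there are none.

**Theorem 6.** *Fix $R$, $\varepsilon$, the data, and a test input $x$ parallel to no training input. Suppose $\bar y=P^{-1}\sum_\mu y_\mu/r_\mu\ne0$, and let $L\to\infty$. If $R>1$, then*
$$\ln\sup_u|f_0(u,x)|=L\ln R+O(\ln L),\qquad u_\varepsilon=(1+o(1))\frac{L\ln R}{s_\infty}.\tag{15}$$
*Moreover, $f_0(\delta L,x)$ eventually has the sign of $\bar y$ for each fixed $0<\delta<(\ln R)/s_\infty$. If $R\le1$, then $u_\varepsilon=O(\ln L)$.*

The settling time therefore changes from at most logarithmic to linear in depth exactly at $\sigma_0=\sigma$. The linear coefficient does not depend on the data.

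### C. One Hidden Layer

Condition (D) cannot be dropped. With one hidden layer, enough data removes the divergence.

**Proposition 7.** *Let $L=1$. There is $\delta>0$ such that, if the training directions form a $\delta$-net of the unit sphere, then $\sup_{R,u}|f_0(u,x)|<\infty$ for every $x$ and $Y$.*

## VI. DISCUSSION

The connection between NTK and NNGP found in [1] cannot be strengthened to a performance guarantee along the path that is uniform in $\sigma/\sigma_0$. For ReLU networks with at least two hidden layers, the obstruction occurs for generic data of any size. Initializing at or above the prior scale removes the divergence.

Several tools are borrowed. The clock $\tau$ is Doob's time change for Gauss–Markov processes [8]. Homogeneity has been used to simplify training with weight decay in [5,9]. Power series for compositional kernels, and their relation to branching processes, appear in [10,11]. The equation $\det M_s=0$ is the secular equation of a constrained eigenvalue problem [12]. The large-depth behavior of the static ReLU kernel is known [13]. What we add is the slow mode of the NDK equations and its consequences for the predictor.

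The results have three main limitations. First, the width is infinite from the outset, and we do not estimate the width needed to observe the effect. At fixed width, a very small initialization leaves the kernel regime [14]. Second, the constants depend on the data, so the ratio $R$ needed for a visible overshoot can grow with $P$. At large depth the prefactor $(\beta\cdot Y)\psi(x)$ has order $\bar y\,r/(PL^2)$. Third, the proofs use homogeneity, and they do not cover biases or sigmoidal activations.

---

# Supplemental Information

Unless stated otherwise, constants $C$ may depend on $L$, the data and $x$, but not on $\sigma,\sigma_0,T$ or time. From here on, a dot denotes $d/d\tau$.

## A. Reduction to a Linear Evolution

**The coefficients.** The Taylor coefficients of $\kappa$ satisfy $\kappa_0=1/\pi$ and $\kappa_1=1/2$. The remaining even ones are positive and the remaining odd ones vanish. Also $\kappa(1)=\kappa'(1)=1$. Hence $G_L=\sum_{k\ge1,\,j\ge0}\gamma_{kj}q^k\rho^j$ with
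$$\gamma_{kj}\ge0,\qquad\sum\gamma_{kj}=G_L(1,1)=1,\qquad\sum k\gamma_{kj}=\partial_qG_L(1,1)=n.$$
Each $rr'\rho^j$ is positive semidefinite, so each $A_k$ is too.

The series $G_0-G$ is divisible by $q$, and $G_{l+1}-G=q(\kappa(G_l)-\kappa(G))$. By induction $G_L-G$ is divisible by $q^{L+1}$, which proves Eq. (6).

Put $c_j=\sum_k\gamma_{kj}$. These are the Taylor coefficients of the $L$-fold iterate $\kappa^{\circ L}$, so $c_j\ge2^{1-L}\kappa_j$. Thus $c_1>0$, and $c_j>0$ for every even $j$. The matrix $(\rho_{\mu\nu}^j)$ tends to the identity as $j\to\infty$. Therefore $K_{NTK}\succeq K_{GP}\succ0$.

**The time change.** For $t\ge t'$, Eq. (1) gives $m(t,t')=e^{-(u-u')}m'$. Equation (7) says that $e^{2\tau}=e^{2u}m/\sigma_0^2$. It follows that
$$q=e^{-(\tau-\tau')},\qquad d\tau=\frac{T\,dt}{m},\qquad w=\Big(\frac{\sigma^2}{m}\Big)^{n/2}.\tag{A1}$$
Since $\partial_qG_l=\kappa(G_{l-1})+q\kappa'(G_{l-1})\partial_qG_{l-1}$, induction in Eq. (3) gives
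$$\mathcal K_d^l=e^{-(u-u')}rr'\big(\sqrt{mm'}/2\big)^l\partial_qG_l .$$
Substitute $e^{-(u-u')}=q\sqrt{m/m'}$, and write $b'$ for the value of $b$ at $t'$. Then
$$\mathcal K_d^L\,dt'=\frac{bb'}{T}\sum_kkA_ke^{-k(\tau-\tau')}d\tau',\qquad m(t,t')\mathcal K^L=bb'\sum_kA_ke^{-k(\tau-\tau')}.\tag{A2}$$

**Feature space.** Write $A_k(x,x')=(\varphi_k(x),\varphi_k(x'))$, where the features $\varphi_k(x)$ span a Hilbert space $H_k$. For $k\le L$, take $H_k=\mathbb R$ and $\varphi_k=\sqrt{p_k}\,r$. On $H=\bigoplus_kH_k$, let $D$ multiply $H_k$ by $k$. Define
$$B_x=\big(\sqrt k\,\varphi_k(x)\big)_k\in H,\qquad (Bg)_\mu=(B_{x_\mu},g).$$
Then $|B_x|^2=nr^2$, $BB^*=K_{NTK}$ and $BD^{-1}B^*=K_{GP}$.

Put
$$\tilde T=\frac{2^LT}{\sigma^{2n}},\qquad \vartheta(\tau)=\frac{T}{b^2}=\tilde Tw^2,\qquad \vartheta_0=\vartheta(0)=\tilde TR^{2n}=\frac{2^LT}{\sigma_0^{2n}} .$$
The mean of Eq. (4) is a linear Volterra equation with continuous kernel, so it has a unique continuous solution. Set
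$$\lambda_\mu=\frac{y_\mu-\bar f(t,x_\mu)}{\tilde Tw},\qquad g(\tau)=\int_0^\tau e^{-D(\tau-\tau')}B^*\lambda(\tau')\,d\tau' .$$
By Eq. (A2),
$$\bar f(t,x)=\frac{(B_x,g)}{w},\qquad \dot g=-Dg-\vartheta^{-1}B^*(Bg-wY),\qquad g(0)=0.\tag{A3}$$
Young's convolution inequality on each level shows that $Dg$ and $\dot g$ are locally square integrable. This justifies the energy identities below.

## B. The Low $T$ Limit

Let $\Pi$ be the orthogonal projection onto $\ker B$, and put $E=D^{-1}B^*K_{GP}^{-1}$. Then $BE=I$, the range of $DE$ is orthogonal to $\ker B$, and
$$(B_x,EY)=f_{GP}(x),\qquad (B_x,(I-\Pi)EY)=f_{NTK}(x).$$

The closed form $|D^{1/2}v|^2$ is densely defined on $\ker B$, because any approximant $v\in\operatorname{dom}D$ can be replaced by $v-EBv$. Let $D_0\ge1$ be its self-adjoint operator on $\ker B$. For $v\in\operatorname{dom}D_0$ and $h\in\operatorname{dom}D$,
$$(v,Dh)=(v,D(h-EBh))=(D_0v,\,h-EBh).\tag{B1}$$

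Now let $h=g-wEY$. Then $\bar f=f_{GP}+(B_x,h)/w$, and
$$\dot h=-(D+\vartheta^{-1}B^*B)h+F,\qquad F=-wB^*K_{GP}^{-1}Y-\dot wEY,\qquad h(0)=-w(0)EY.\tag{B2}$$
Define
$$h_0(\tau)=e^{-D_0\tau}\Pi h(0)+\int_0^\tau e^{-D_0(\tau-\tau')}\Pi F\,d\tau',\qquad S(\tau,x)=-(B_x,e^{-D_0\tau}\Pi EY).\tag{B3}$$
Since $\Pi F=-\dot w\,\Pi EY$, the right side of Eq. (8) equals $f_{GP}+(B_x,h_0)/w$. The stated properties of $S$ follow from its definition. It remains to compare $h$ with $h_0$.

**Energy estimates.** Let $\mathcal E=|D^{1/2}h|^2+|Bh|^2/\vartheta$, so that $\mathcal E\ge|h|^2$. We have $|\dot\vartheta|/\vartheta\le\Lambda:=2n\max(1,R^{-2})$. Pairing Eq. (B2) with $h$ and with $\dot h$ gives
$$\frac{d|h|^2}{d\tau}\le-\mathcal E+|F|^2,\qquad \dot{\mathcal E}\le-|\dot h|^2+|F|^2+\Lambda\mathcal E.\tag{B4}$$
Let $\tau_0<\tau_1<\tau_2$. The first inequality bounds $\mathcal E$ at some time in $[\tau_0,\tau_1]$. Applying Gronwall's inequality to the second, from that time on, gives
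$$\sup_{[\tau_1,\tau_2]}\mathcal E+\int_{\tau_1}^{\tau_2}|\dot h|^2\le C'\Big(|h(\tau_0)|^2+\int_{\tau_0}^{\tau_2}|F|^2\Big).\tag{B5}$$
Here $C'$ depends only on $\Lambda$, $\tau_1-\tau_0$ and $\tau_2-\tau_0$.

**Comparison.** Put $z=\Pi h-h_0$. By Eqs. (B1) and (B2), $z$ is the weak solution of $\dot z=-D_0z+D_0\Pi EBh$ with $z(0)=0$. In the spectral representation of $D_0$, with spectral variable $\omega$,
$$z_\omega(\tau)=\int_0^\tau\omega e^{-\omega(\tau-\tau')}(\Pi EBh)_\omega(\tau')\,d\tau'.\tag{B6}$$
Also $h-\Pi h=(I-\Pi)EBh$. Young's inequality therefore gives
$$\|h-h_0\|_{L^2(0,\tau_2)}\le2\|E\|\,\|Bh\|_{L^2(0,\tau_2)} .$$

For fixed $\sigma,\sigma_0$, Eq. (B4) bounds $\int_0^{\tau_2}|Bh|^2/\vartheta$ independently of $T$. Thus $h\to h_0$ in $L^2(0,\tau_2)$ as $T\to0$. By Eq. (B5), the functions $h$ are equicontinuous on compact subsets of $(0,\infty)$, so the convergence is uniform there. This proves Theorem 1. ∎

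## C. The Slow Mode

Assume (D).

**Existence and uniqueness.** Since $H_1=\mathbb R$, the condition $v_1=0$ has codimension one. Under it, $|D^{1/2}v|^2\ge2|v|^2$. The spectral subspace of $D_0$ for $[1,2)$ therefore has dimension at most one.

If $L\ge2$, the vector $(1,-1,0,\dots)$ lies in $\ker B$, because $p_1=2p_2$. Its Rayleigh quotient is $3/2$. If $L=1$ and the inputs are independent, then $A_2=(x_\mu\cdot x_\nu/2N_0)$ is invertible, so $B$ maps $H_2$ onto $\mathbb R^P$. Some vector in $(H_1\oplus H_2)\cap\ker B$ then has $v_1\ne0$, and its quotient is below $2$.

In both cases $D_0$ has a simple eigenvalue $s<2$, with unit eigenvector $\chi$, and the rest of its spectrum lies in $[2,\infty)$. For $L\ge2$ we have $s\le3/2$. If $s=1$, then $\chi\in H_1\cap\ker B=\{0\}$, which is impossible. So $s>1$.

**The determinant equation.** Put $\beta=-sE^*\chi$. Apply Eq. (B1) with $v=\chi$ and with $h$ in each $H_k$. This gives
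$$\chi=(D-s)^{-1}B^*\beta .$$
Thus $B\chi=0$ reads $M_s\beta=0$, the condition $|\chi|=1$ is the normalization in Eq. (10), and $(B_x,\chi)=\psi(x)$.

Conversely, suppose $M_{s'}\beta'=0$ with $\beta'\ne0$ and $s'\in(1,2)$. Since $B^*$ is injective, $(D-s')^{-1}B^*\beta'$ is an eigenvector of $D_0$ with eigenvalue $s'$. Hence $s'=s$ and $\beta'$ is a multiple of $\beta$. This proves the first assertions of Theorem 2.

Finally, $s<2$ forces $\chi_1\ne0$. Equivalently,
$$\Sigma:=\sum_\mu\beta_\mu r_\mu\ne0.\tag{C1}$$
We choose the sign of $\beta$ so that $\Sigma>0$.

**Proof of Theorem 2(c).** Write $M_s(x,x')=rr'M(\rho)$, where
$$M(\rho)=\sum_jd_j\rho^j,\qquad d_j=\sum_k\frac{k\gamma_{kj}}{k-s}.\tag{C2}$$
Then $\sum|d_j|<\infty$. For $j\ge1$ only levels $k\ge L+1$ contribute, so $d_j\ge c_j$.

On the unit sphere, consider the signed measure
$$\zeta=\sum_\mu\beta_\mu r_\mu\,\delta_{x_\mu/|x_\mu|}-\Sigma\cdot\mathrm{Unif}.$$
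It has total mass zero. Suppose $\psi\equiv0$. By rotation invariance of $\mathrm{Unif}$, the function $\int M(\rho(\cdot,x'))\,d\zeta(x')$ is then constant. Therefore
$$0=\iint M\,d\zeta\,d\zeta=\sum_{j\ge1}d_j\iint\rho^j\,d\zeta\,d\zeta .$$
Every term is nonnegative. As $j\to\infty$, the double integral tends to $\sum_\mu(\beta_\mu r_\mu)^2>0$, and $d_j>0$ for even $j\ge2$. This is a contradiction.

So $\psi\not\equiv0$. It is real analytic on the sphere with the points $\pm x_\mu/|x_\mu|$ removed. That set is connected because $N_0\ge3$. Hence the zero set of $\psi$ has measure zero.

The root $s$ and the numbers $\beta_\mu r_\mu$ depend only on the input directions. If the inputs have a joint density, then the numbers $1/r_\mu$ have a joint density given the directions. For each $Y\in\{\pm1\}^P$,
$$\beta\cdot Y=\sum_\mu(\beta_\mu r_\mu)\,y_\mu/r_\mu$$
is a nonzero linear function of those numbers, so it is almost surely nonzero. ∎

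## D. Asymptotics of the Overshoot

Assume (D) and $R\ge1$. From Eq. (7),
$$w\ge\max(1,R^ne^{-n\tau}),\qquad|\dot w|\le nR^ne^{-2\tau},\qquad 0\le w-1\le\tfrac n2R^ne^{-2\tau}.\tag{D1}$$

**Proof of Theorem 2(a).** Put $C_0=|B_x||EY|$ and $S_1=(\beta\cdot Y)\psi(x)/s$. By Sec. C,
$$|S_1|\le C_0,\qquad|S(\tau,x)-S_1e^{-s\tau}|\le C_0e^{-2\tau}.$$
Integration by parts gives $w(0)+\int_0^\infty e^{s\tau}\dot w\,d\tau=-J$, where
$$J=s\int_0^\infty e^{s\tau}(w-1)\,d\tau-1 .$$
Insert these facts into Eq. (8). Use Eq. (D1) to bound the part of the integral beyond $\tau$ and the contribution of $S-S_1e^{-s\tau}$. The result is
$$\Big|w(\tau)\big(f_0-f_{GP}\big)+S_1Je^{-s\tau}\Big|\le C_0\,nR^n\Big(1+\tau+\frac1{2-s}\Big)e^{-2\tau}.\tag{D2}$$

As $R\to\infty$, $R^{-n}(w-1)\to e^{-n\tau}$. Dominated convergence gives $J/R^n\to s/\alpha$. If also $R^2u\to\infty$, then $\tau\to\infty$, and the right side of Eq. (D2) is $o(R^ne^{-s\tau})$. Finally, by Eqs. (7) and (A1),
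$$\frac{R^ne^{-s\tau}}{w}=R^\alpha e^{-su}\Big(\frac m{\sigma^2}\Big)^{\alpha/2},\qquad\frac m{\sigma^2}=(1-e^{-2u})\Big(1+\frac1{R^2(e^{2u}-1)}\Big).$$
This proves Eq. (11). ∎

**Proof of Theorem 2(b).** Fix $\ell\ge1$ and put $\tau_+=\ln R+\ell$. Constants may now depend on $\ell$. On $[0,\tau_+]$ we have $w+|F|\le CR^ne^{-n\tau}$. Also $|h(0)|\le CR^n$. Equation (B4) gives
$$\int_0^{\tau_+}|Bh|^2/\vartheta\,d\tau\le CR^{2n}.$$
Fix $\nu\in(s,2)$. Since $\nu<n$, we have $e^{2\nu\tau}\vartheta\le C\vartheta_0$ on this interval. Hence
$$\|e^{\nu\tau}Bh\|_{L^2(0,\tau_+)}\le C\sqrt{\vartheta_0}\,R^n.\tag{D3}$$

Apply this in Eq. (B6). For $\omega\ge2$, the weighted kernel $\omega e^{-(\omega-\nu)\tau}$ has integral at most $2/(2-\nu)$. So the part of $z$ orthogonal to $\chi$ also obeys the bound (D3), as does $h-\Pi h$. For $\omega=s$, Cauchy–Schwarz and $\nu>s$ give
$$|(\chi,z(\tau))|\le C\sqrt{\vartheta_0}\,R^ne^{-s\tau}.$$
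On every unit interval $[\tau,\tau+1]\subset[0,\tau_+]$ we therefore have
$$\|h-h_0\|_{L^2(\tau,\tau+1)}\le C\sqrt{\vartheta_0}\,R^ne^{-s\tau}.\tag{D4}$$

Equations (B3) and (D1) give $|h_0|\le CR^ne^{-s\tau}$. If $\vartheta_0\le1$, each unit interval thus contains a time at which $h$ obeys such a bound. Propagating forward from that time, or from time zero, with Eq. (B4) gives
$$|h(\tau)|\le CR^ne^{-s\tau}\qquad(0\le\tau\le\tau_+).\tag{D5}$$
The only property of the initial condition used in Eqs. (D3)–(D5) is $|h(0)|\le CR^n$.

Now consider the window $|\tau-\ln R|\le\ell$. For large enough $\ell$ and all large $R$, it covers any given compact range of $u>0$. On it, Eqs. (B5) and (D5) show that $\mathcal E\le CR^{2\alpha}$ and that the functions $R^{-\alpha}h$ are equicontinuous. By Eq. (D4), $R^{-\alpha}(h-h_0)\to0$ in $L^2$ as $\vartheta_0\to0$. By Eq. (D2), $R^{-\alpha}(B_x,h_0)$ converges uniformly, as a function of $\tau-\ln R$, to a continuous limit. Hence $R^{-\alpha}(B_x,h)$ converges uniformly to the same limit. This is Eq. (11) for $\bar f$.

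On the training set,
$$\sum_\mu\big(\bar f(t,x_\mu)-y_\mu\big)^2=|Bh|^2/w^2\le\tilde T\mathcal E\le C\tilde TR^{2\alpha}\le C\vartheta_0\to0 .\qquad∎$$

## E. Second Moment and Accuracy

**Proof of Proposition 3.** First keep only the levels $k\le k_0$. Within each level, keep only the span of the features of $x,x_1,\dots,x_P$. In this finite-dimensional space, let $Z$ be the stationary solution of
$$dZ=-DZ\,d\tau+\sqrt2\,dW,$$
where $W$ is a standard Brownian motion. By Eq. (A2), $b\,(B_x,Z)$ has the covariance of the truncated $\eta$. Equation (4) then gives $f-\bar f=b\,(B_x,\Xi)$, where
$$d\Xi=-(D+\vartheta^{-1}B^*B)\,\Xi\,d\tau+\sqrt2\,dW,\qquad\operatorname{Cov}\Xi(0)=D^{-1}\preceq I .$$
The propagator from $\tau'$ to $\tau$ has norm at most $e^{-(\tau-\tau')}$. Hence
$$\|\operatorname{Cov}\Xi(\tau)\|\le e^{-2\tau}+2\int_0^\tau e^{-2(\tau-\tau')}d\tau'=1,$$
and the variance of $f$ is at most $b^2|B_x|^2\le nb^2r^2$.

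As $k_0\to\infty$, both kernels in Eq. (A2) converge uniformly on bounded time intervals. The Volterra resolvent and the variance therefore converge too. ∎

**Proof of Corollary 4.** By Theorem 2, $R^{-\alpha}$ times the mean predictor converges to a positive multiple of $-(\beta\cdot Y)\psi(x)$. This is nonzero for almost every direction. At fixed $\sigma$, Proposition 3 gives $R^{-\alpha}(f-\bar f)\to0$ in probability. ∎

**The endpoints in the example.** Both kernels have positive coefficients of $\rho^0$ and $\rho^1$. So the affine target lies in both reproducing kernel Hilbert spaces on the sphere. For either kernel $K$, the interpolation error has norm at most $\|y\|_K$ and vanishes on the training inputs. Its value at $x$ is therefore at most
$$\|y\|_K\min_\mu\|K(x,\cdot)-K(x_\mu,\cdot)\|_K .$$
The kernels are continuous and the samples almost surely become dense, so this tends to zero uniformly.

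**The overshoot in the example.** Here
$$\beta\cdot Y=\Big(\sum_\mu\beta_\mu x_\mu\Big)^{(1)}-c\,\Sigma .$$
Condition on the Gram matrix of the inputs, which determines $\beta$. The vector $\sum_\mu\beta_\mu x_\mu$ is then rotation invariant with fixed length. Its first coordinate is either identically zero or has a density. Since $c\Sigma\ne0$, we have $\beta\cdot Y\ne0$ almost surely.

The functions $\operatorname{sgn}x^{(i)}$, $1\le i\le N_0$, are orthonormal on the sphere. By Bessel's inequality, their squared correlations with $\operatorname{sgn}\psi$ sum to at most one. Over the random training inputs these correlations are identically distributed, so each has mean absolute value at most $N_0^{-1/2}$. The limiting classifier thus has expected accuracy at most $\frac12+\frac1{2\sqrt{N_0}}$ against $\operatorname{sgn}x^{(1)}$. The density of $x^{(1)}$ is at most one, so moving the threshold to $c$ changes the accuracy by at most $|c|$. ∎

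## F. The Peak at Fixed Noise

**Proof of Theorem 5(a).** Equation (A3) gives
$$\frac12\frac{d|g|^2}{d\tau}\le-|g|^2+\vartheta^{-1}Bg\cdot(wY-Bg)\le-|g|^2+\frac{|Y|^2}{4\tilde T}.$$
Therefore
$$|g|^2\le|Y|^2/(4\tilde T).\tag{F1}$$
Now use $\bar f=(B_x,g)/w$ and $\tilde Tw^2=T/b^2$. ∎

**Proof of Theorem 5(b).** Equation (B2) gives
$$\frac{d|h|}{d\tau}\le-|h|+C(w+|\dot w|).\tag{F2}$$
For $R\le1$ the function $w$ is nondecreasing, so $|h(\tau)|\le Cw(\tau)$. Thus $|\bar f|\le C$. ∎

**Proof of Theorem 5(c).** For the lower bound, apply Theorem 2(b) at $u=1$. There are $\delta,R_0>0$ such that $|\bar f|\ge R^\alpha/C$ whenever $R\ge R_0$ and $\vartheta_0\le\delta$. For small $T$, choose $R=(\delta/\tilde T)^{1/(2n)}$.

For the upper bound, assume $\tilde T<1$ and put $R_*=\tilde T^{-1/(2n)}$. We show that $|h|/w\le CR_*^\alpha$ at all times. There are three cases.

- If $R\le1$, use part (b).
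- If $1<R\le R_*$, then $\vartheta_0\le1$. For $\tau\le\ln R+1$, Eqs. (D1) and (D5) give $|h|/w\le Ce^{\alpha\tau}\le CR^\alpha$. After that time $w+|\dot w|\le C$, so Eq. (F2) preserves the bound.
- If $R>R_*$, let $\tau_*$ be the time at which $w=R_*^n$. Up to $\tau_*$, Eq. (F1) gives $|h|\le Cw$. The shifted function $w(\tau_*+\cdot)$ is the weight (7) with ratio $R_*$, and $|h(\tau_*)|\le CR_*^n$. So the argument of the second case applies from $\tau_*$ onward. ∎

## G. Large Depth

We prove Theorem 6. In this section constants do not depend on $L$, but may depend on $R$ and $\varepsilon$.

**The kernels.** For fixed $\rho\in[0,1)$, it is known [13] that
$$L^2\big(1-\kappa^{\circ L}(\rho)\big)\to9\pi^2/2 .$$
Indeed, the iterates increase to one, and $1-\kappa(1-z)=z-\frac{2\sqrt2}{3\pi}z^{3/2}(1+o(1))$. So $z^{-1/2}$ increases by $\frac{\sqrt2}{3\pi}+o(1)$ per iteration.

Put $\Delta=1-\kappa^{\circ L}(0)=\sum_{j\ge1}c_j$, so that $\Delta\asymp L^{-2}$. For fixed $|\rho|<1$,
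$$\sum_{j\ge1}c_j|\rho|^j=\kappa^{\circ L}(|\rho|)-\kappa^{\circ L}(0)=o(\Delta).$$
Hence $K_{GP}\succeq(\Delta/C)I$. Since $|EY|^2\le Y^\top K_{GP}^{-1}Y$, we get
$$|f_{GP}(x)|\le C_0=O(L^{3/2}).\tag{G1}$$

**The slow mode.** For $j\ge1$, Eq. (C2) gives $c_j\le d_j\le\frac{L+1}{L-1}c_j$. Thus $M(1)-d_0=\Delta(1+o(1))$, while $M(\rho)-d_0=o(\Delta)$ for fixed $|\rho|<1$.

Write $\hat\beta_\mu=\beta_\mu r_\mu$. The equation $M_s\beta=0$ becomes
$$d_0\Sigma+\Delta\big(\hat\beta_\mu+o(|\hat\beta|)\big)=0\qquad\text{for every }\mu .$$
Therefore $\hat\beta_\mu=(1+o(1))\Sigma/P$ and $d_0=-(1+o(1))\Delta/P$. It follows that
$$(\beta\cdot Y)\,\psi(x)=-(1+o(1))\,\frac{\Sigma^2\Delta\,\bar y\,r}{P}.\tag{G2}$$

Since $s\le3/2$, we have $d_0\le4-\frac1{\pi(s-1)}$. Because $d_0\to0$, the root $s$ stays bounded away from $1$. So $k/(k-s)^2$ is bounded uniformly in $k$ and $L$. For large $L$ all $\hat\beta_\mu$ are positive, and then $\sum_k\beta^\top A_k\beta\le\Sigma^2$. The normalization (10) gives $1\le C\Sigma^2$, and its $k=1$ term gives $4\Sigma^2/\pi\le1$. Thus $|S_1|\asymp L^{-2}$, and $S_1$ has the sign of $-\bar y$.

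**The limiting rate.** The sum $z=\sum_kp_k$ satisfies $z\le1$ and $z=\kappa(z)$, so $z=1$. Put $\Phi(s)=\sum_kkp_k/(k-s)$. By Eq. (6),
$$|d_0-\Phi(s)|\le4\Big(1-\sum_{k\le L}p_k\Big)\to0 .$$
On $(1,2)$ the function $\Phi$ increases from $-\infty$ to $+\infty$, with $\Phi'\ge1/\pi$. Hence $s\to s_\infty$.

**The case $R>1$.** Equation (D1) gives $R^n/(CL)\le J\le CLR^n$ for large $L$. For the lower bound, integrate over $[0,1/n]$ only.

By Eq. (G1), the right side of Eq. (D2) is at most $CL^{5/2}R^n(1+\tau)e^{-2\tau}$. Since $2-s\ge1/2$, there is a constant $C_3$ such that, for $\tau\ge C_3\ln L$, this is at most half of $|S_1|Je^{-s\tau}$, and also $1\le w\le2$. For all such $\tau$, the difference $f_0-f_{GP}$ has the sign of $\bar y$, and
$$\ln|f_0-f_{GP}|=L\ln R-s\tau+O(\ln L).$$
At every $\tau\ge0$, Eq. (D2) also gives $|f_0|\le L^CR^n$. Together with $u\le\tau\le u+\ln R$ and Eq. (G1), these facts prove Eq. (15) and the assertion about the sign.

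**The case $R\le1$.** Here $|S|\le C_0e^{-\tau}$, $w(0)\le1$ and $0\le\dot w\le ne^{-2\tau}$. Also $w\ge1/2$ for $\tau\ge\ln n$. For such $\tau$, Eq. (8) gives $|f_0-f_{GP}|\le CL^{5/2}e^{-\tau}$. Since $u\le\tau+\ln(1/R)$, we conclude that $u_\varepsilon=O(\ln L)$. ∎

## H. One Hidden Layer with Dense Data

We prove Proposition 7. For $L=1$ we have $A_k=\kappa_{k-1}rr'\rho^{k-1}$. Restrict to the sphere $r=1$, on which $x\mapsto B_x$ is uniformly continuous. Given $\epsilon>0$, choose $\delta$ so small that every unit vector $v\in\ker B$ satisfies $|(B_x,v)|\le\epsilon$ for all $x$ on this sphere. Take such a $v$ in the form domain, and put $Q=\sum_{k\ge3}(k-2)|v_k|^2$.

Only level $2$ is odd in $x$. Taking the odd part of $(B_x,v)$ gives $|v_2|\le\epsilon$.

For $k\ge3$, the spherical mean of $\varphi_k$ has squared norm at most $\kappa_{k-1}/N_0$. Average $(B_x,v)$ over the sphere and apply Cauchy–Schwarz. Using $k/(k-2)\le3\le N_0$ and $\sum_{j\ge2}\kappa_j=\frac12-\frac1\pi$, we obtain
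$$|v_1|\le\sqrt\pi\,\epsilon+\sqrt{(\pi/2-1)\,Q}.$$
Since $1\le v_1^2+\epsilon^2+Q$, a small enough $\epsilon$ forces $Q\ge1/2$. Decreasing $\epsilon$ further if necessary,
$$|D^{1/2}v|^2-2=Q-v_1^2\ge\tfrac15 .$$
Thus $D_0\ge11/5$ and $|S(\tau,x)|\le Ce^{-11\tau/5}$.

For $R\ge1$, insert this into Eq. (8) and use $w\ge R^2e^{-2\tau}$ and $|\dot w|\le2R^2e^{-2\tau}$. The result is bounded uniformly in $R$ and $\tau$. For $R<1$, Eq. (8) is an average of values of $f_{GP}+S$, so it is bounded as well. ∎
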